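# Risk-Aware Linear Bandits with Autocorrelated Noise: How Far the $T^{2/3}$ Rate Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trading outcomes are rarely independent over time. Ji, Xu and Zhu (2022) prove an $\tilde O(dT^{2/3})$ mean-variance regret bound for linear bandits with independent noise, where the exponent $2/3$ is optimal, and they test their algorithms numerically under AR(1) noise. We determine the minimax regret under such noise. For every correlated Gaussian ARMA noise that is causal and invertible, the minimax regret of policies that change their plan at most $B$ times is
$$\sqrt{dT}+\min\{d^{1/3}T^{2/3},\ dT^2/B^2\},$$
up to factors logarithmic in $T$ and in the number of actions. Any fixed autocorrelation therefore lowers the exponent to $1/2$. However, about $T^{2/3}$ batches or switches are needed for any improvement, and about $T^{3/4}$ for the full one. We then let the AR(1) coefficient $r$ vanish with $r^2\log T\to\kappa$, and find the exact minimax exponent as a function of $\kappa$. Depending on the model parameters, it can jump from $2/3$ to $1/2$ or pass through every value in between.

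## 1. Introduction

A broker who routes orders across venues cares about the stability of her profits as well as their total. Ji, Xu and Zhu (2022), henceforth JXZ, model this task as a linear bandit with $K$ actions in $\mathbb R^d$. The objective is the empirical variance of the rewards minus a multiple of their mean, and the benchmark is the best single action. Their explore-then-commit algorithm RISE has regret $\tilde O(dT^{2/3})$. By a lower bound of Vakili and Zhao (2016), the exponent is optimal for independent noise. The reason is that comparing two actions with different means adds variance to the reward sequence, even when the two are equally good.

JXZ also run RISE and its phased version RISE++ under autocorrelated noise, and report that both are robust. This leaves two questions.

- **Question 1. Optimality:** Is $T^{2/3}$ still the best rate under correlated noise? If not, can an algorithm that works in a few phases improve it?
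- **Question 2. Stability:** How much correlation does the $T^{2/3}$ lower bound tolerate?

Our contributions are as follows.

- **An Algorithm with $\sqrt T$ Regret (Theorem 1):** Suppose two actions are nearly tied and their means differ by $G$. The learner can hold the one with the higher mean and substitute the other whenever the noise is predicted to be very high. Each substitution improves the objective by order $G$. Thus the feature that makes exploration expensive also pays for it.
- **A Matching Lower Bound for Every Budget (Theorem 2):** With $B$ changes of plan, a learner earns at most about $GB$ in this way. Resolving a gap $\varepsilon$ costs about $dG^2/\varepsilon^2$, and ignoring it costs $\varepsilon T$. These three quantities balance at $dT^2/B^2$, and we prove that this trade-off is optimal up to logarithms. In particular, no retuning of RISE or RISE++ can lower the exponent $2/3$.
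- **The Exact Exponent under Weak Correlation (Theorem 3):** The transition occurs at $|r|\asymp1/\sqrt{\log T}$, and we give a formula for the exponent throughout this range.

### 1.1 Related Literature

Sani et al. (2012) introduced mean-variance regret for multi-armed bandits and obtained the rate $T^{2/3}$. Vakili and Zhao (2016) proved it optimal for two arms. Our lower bounds use their tension between the cost of testing an action and the cost of not testing it. The new difficulty is to bound what a policy can earn by predicting the noise. We know of no earlier bounds on this regret under serially correlated noise.

In the risk-neutral setting, Abélès et al. (2025) obtain standard rates for linear bandits with mixing noise. Chen et al. (2022), Bacchiocchi et al. (2022) and Trella et al. (2024) exploit autoregressive structure. The model of Trella et al., with one latent process shared by all actions, is closest to ours. That switching can outperform the best single arm under dependence is known from restless bandits (see Grünewälder and Khaleghi 2019).

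For ordinary stochastic bandits with a fixed number of arms, $O(\log\log T)$ batches or switches suffice for $\tilde O(\sqrt T)$ regret (Perchet et al. 2016, Simchi-Levi and Xu 2019). Polynomial requirements are familiar from adversarial problems (Altschuler and Talwar 2018). Here one arises with two actions and stationary Gaussian rewards. Phased elimination and averaging over alternatives are standard (Lattimore and Szepesvári 2020).

### 1.2 Organization

Section 2 sets up the model. Section 3 gives the algorithm, Section 4 the lower bound, and Section 5 the weak-correlation limit. Omitted proofs are in the Online Companion.

## 2. Problem Formulation: Linear Bandit with Correlated Noise

**Setup:** The known action set $\mathcal A\subset\mathbb R^d$ has at most $K$ elements, where $2\le d\le K$. The horizon $T$ is known. Action $a$ has mean $\mu_a=\langle\theta_*,a\rangle$ and variance $\sigma_a^2=\omega+\langle\phi_*,a\rangle$, with $\theta_*,\phi_*$ unknown. Fix $\rho\ge0$, $\Gamma\in(0,2]$ and $0<\sigma_{\min}^2<\omega<\sigma_{\max}^2$. An instance is *admissible* if
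$$|\mu_a|\le1,\qquad|\mu_a-\mu_b|\le\Gamma,\qquad\sigma_a\in[\sigma_{\min},\sigma_{\max}]\qquad(a,b\in\mathcal A).$$
JXZ assume $\|a\|_2,\|\theta_*\|_2\le1$ and $\|\phi_*\|_2\le\omega$. Our upper bounds do not need this. The hard instances of Section 4 satisfy it. So do those of Section 5 when $\Gamma\le\sqrt2$ and both variance bounds are within $\omega/\sqrt2$ of $\omega$.

**Noise:** The reward in round $t$ is
$$X_t=\mu_{A_t}+\sigma_{A_t}Z_t,\qquad Z_t=\sum_{i\ge0}\psi_i\zeta_{t-i},$$
with independent standard Gaussian $\zeta_t$ and known coefficients. We assume that $\sum_i\psi_i^2=1$, that $|\psi_i|\le C_Z\lambda^i$ for some $\lambda<1$, and that the covariance matrices of $(Z_t)$ have eigenvalues at least $c_Z>0$. These eigenvalues are then also bounded above. Let $\mathcal G_t$ be generated by $(\zeta_s)_{s\le t}$ and the learner's random seed.

This covers all causal invertible ARMA processes, including the stationary AR(1) process of JXZ,
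$$Z_t=rZ_{t-1}+\sqrt{1-r^2}\,\zeta_t .$$
(Their robustness check writes the multiplier as $\sigma_a^2$. We use $\sigma_a$, so that $r=0$ gives their main model.) For general correlated noise, we fix a lag $k\ge1$ with $r=\mathbb E[Z_tZ_{t-k}]\ne0$.

**Regret:** Put $\mathrm{MV}_a=\sigma_a^2-\rho\mu_a$, $\mathrm{MV}_*=\min_a\mathrm{MV}_a$ and $\Delta_a=\mathrm{MV}_a-\mathrm{MV}_*$. As in JXZ,
$$\xi_\pi=\sum_{t=1}^T(X_t-\bar X)^2-\rho\sum_{t=1}^TX_t,\qquad\mathcal R_\pi=\mathbb E[\xi_\pi-\xi_{\pi^*}],$$
where $\bar X$ is the average reward and $\pi^*$ always plays a minimizer $a_*$ of $\mathrm{MV}_a$.

**Revisions:** After round $t\ge0$, a policy holds a plan $(P^t_s)_{s>t}$ of future actions, computed from its observations and seed. It then plays $A_{t+1}=P^t_{t+1}$. It *revises* at time $t\ge1$ if $P^t_s\ne P^{t-1}_s$ for some $s>t$. A policy with $B$ switches, or with $B+1$ adaptively chosen batches, needs at most $B$ revisions. RISE needs one, and RISE++ needs $O(\log T)$. Define
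$$\mathfrak R_B(T)=\sup_{\mathcal A}\ \inf_{\pi:\ \le B\text{ revisions}}\ \sup_{\text{admissible }\theta_*,\phi_*}\mathcal R_\pi,\qquad 1\le B\le T.$$
Thus $\mathfrak R_T(T)$ is the unrestricted minimax regret.

**Notations:** Let $\Lambda=\log(KT)$ and $D=d\Lambda$, and let $Z$ be a standard Gaussian. Positive constants $c,C$ depend only on $\rho,\Gamma,\omega,\sigma_{\min},\sigma_{\max},C_Z,c_Z,\lambda,k$. In particular, they are uniform over AR(1) noises with $|r|\le1/2$. We assume $T\ge\max\{d,C\}$. Since $\operatorname{Var}(\sum_tZ_t)\le CT$,
$$T\,\mathrm{MV}_*-C\le\mathbb E\,\xi_{\pi^*}\le T\,\mathrm{MV}_*.\tag{1}$$

## 3. Eliminate-then-Hedge (ETH) Algorithm

### 3.1 The Algorithm

**Additional Notations:** Let $f_m(x)=(x-m)^2-\rho x$. Then $\xi_\pi=\min_m\sum_tf_m(X_t)$, and the minimum is attained at $m=\bar X$. We have
$$f_m(\mu_a+\sigma_az)=\mathrm{MV}_a+(\mu_a-m)^2+(2\mu_a-2m-\rho)\sigma_az+\sigma_a^2(z^2-1).\tag{2}$$
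Given $rZ_{t-k}=u$, the expectation of (2) at $z=Z_t$ is
$$F_m(a,u)=\mathrm{MV}_a+(\mu_a-m)^2+(2\mu_a-2m-\rho)\sigma_au+\sigma_a^2(u^2-r^2).$$
Define
$$Q_{ab}(u)=F_{\mu_a}(b,u)-F_{\mu_a}(a,u),\qquad\gamma_{ab}=\mathbb E\big[(-Q_{ab}(rZ))_+\big].$$
Here $Q_{ab}(u)$ is the predicted cost of substituting $b$ for $a$, and $\gamma_{ab}$ is the gain from substituting whenever this cost is negative. Changing the means and standard deviations by $\varepsilon$ changes $Q_{ab}(u)$ by at most $C\varepsilon(1+u^2)$, and $\gamma_{ab}$ by at most $C\varepsilon$. Hats denote plug-in estimates.

**Algorithm:** The input is an integer $1\le J\le T/(4k+4)$, and $C_0,C_1,C_2$ are large constants. Set $\mathcal A_1=\mathcal A$. In phase $\ell=1,2,\dots$, put $\varepsilon_\ell=2^{-\ell}$ and $n_\ell=\lceil C_0\Lambda/\varepsilon_\ell^2\rceil$, and proceed as follows.

1. Choose $b_1,\dots,b_{2d}\in\mathcal A_\ell$ such that every $a\in\mathcal A_\ell$ equals $\sum_iw_i(a)b_i$ with $\|w(a)\|_2\le1$. Play each $b_i$ for $n_\ell$ consecutive rounds.
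2. Let $\bar X_i$ be the mean reward in block $i$. Let $v_i$ be the block's mean squared deviation from $\bar X_i$, divided by $1-\operatorname{Var}(n_\ell^{-1}\sum_{t=1}^{n_\ell}Z_t)$. For $a\in\mathcal A_\ell$, set
$$\hat\mu_a=\sum_iw_i(a)\bar X_i,\qquad\hat\sigma_a^2=\omega+\sum_iw_i(a)(v_i-\omega),\qquad\delta_a=\varepsilon_\ell,$$
clipping the estimates to $[-1,1]$ and $[\sigma_{\min}^2,\sigma_{\max}^2]$. Other actions keep their old values.
3. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\widehat{\mathrm{MV}}_a\le\min_{b\in\mathcal A_\ell}\widehat{\mathrm{MV}}_b+2\varepsilon_\ell\}$.
4. If some $a,b\in\mathcal A_{\ell+1}$ have $\hat\gamma_{ab}\ge C_2\varepsilon_\ell T/J$, stop and set $h=a$. Otherwise, if the next phase would end after round $T/2$, stop and take any $h\in\mathcal A_{\ell+1}$.

After stopping, play $h$, except in the $J$ *hedging rounds* $t=T-i(k+1)$, $0\le i<J$. For each such $t$, round $t-k$ comes after $3T/4$ and is not a hedging round. Compute $\hat u=r(X_{t-k}-\hat\mu_h)/\hat\sigma_h$ and play a minimizer over $\mathcal A$ of
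$$U_h=0,\qquad U_a=\hat Q_{ha}(\hat u)+C_1\delta_a(1+\hat u^2)\quad(a\ne h).$$

### 3.2 Regret Analysis

We first record that correlation does not harm estimation.

**Proposition 1.** *Step 1 is always possible. With probability at least $1-T^{-2}$, in every phase $\ell$ the estimates of $\mu_a$, $\sigma_a$ and $\mathrm{MV}_a$ are within $\varepsilon_\ell$ for all $a\in\mathcal A_\ell$. The same holds for a single phase run at any accuracy $\varepsilon\le1$.*

Call this event $\mathcal E$. Next we quantify the gain from hedging. A *tied pair* consists of two actions $H,L$ with admissible parameters and
$$G=\mu_H-\mu_L\in[0,\Gamma],\qquad\sigma_H^2-\sigma_L^2=\rho G .$$
Put
$$\beta_H=2\sigma_L-\frac{\rho^2}{\sigma_H+\sigma_L},\qquad\beta_L=2\sigma_H-\frac{\rho^2}{\sigma_H+\sigma_L}.$$
Substituting $\sigma_H-\sigma_L=\rho G/(\sigma_H+\sigma_L)$ into the definition of $Q$ gives
$$Q_{HL}(u)=G\big[G-\beta_Hu-\rho(u^2-r^2)\big],\qquad Q_{LH}(u)=G\big[G+\beta_Lu+\rho(u^2-r^2)\big].\tag{3}$$
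Let $u_H$ be the smallest nonnegative root of $G-|\beta_H|u-\rho u^2$. Let $u_L$ be that of $G-|\beta_L|u+\rho u^2$, with $u_L=\infty$ if there is none. These measure how large the predicted noise must be before it pays to leave $H$ or $L$. Finally, let
$$u_*=\max_{\text{tied pairs}}u_H,\qquad p(u)=r^2\exp\Big(-\tfrac12\big(u/|r|+3\big)^2\Big).$$

**Proposition 2 (Tied Pairs Can Be Hedged).**

*(a) We have $u_H\le u_L$ and $u_H\le C\sqrt G$. As functions of the tied pair, $u_H$ is continuous and $u_L$ is lower semicontinuous.*

*(b) Let $(a,b)$ be $(H,L)$ or $(L,H)$, with $u_a<\infty$. There is an interval $I\subset[-u_a-3,u_a+3]$ such that $Q_{ab}\le-cGr^2$ on $I$ and $r^2\Pr[rZ\in I]\ge c\,p(u_a)$. In particular, $\gamma_{HL}\ge cG\,p(u_H)$.*

*(c) If $|\mathrm{MV}_a-\mathrm{MV}_b|\le\varepsilon$, then the parameters of $a,b$, ordered by their means, are within $C\varepsilon$ of a tied pair.*

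The next result separates the cost of exploration from the gain of hedging. With a suitable constant $C_3$, and with $\ell$ ranging over the executed phases, put
$$W=\max_\ell\max_{a\in\mathcal A_\ell}\frac{(\mu_a-\mu_h)^2}{\varepsilon_\ell^2},\qquad g=\max_{a\in\mathcal A}\mathbb E_Z\Big[\big(-Q_{ha}(rZ)-C_3\delta_a(1+r^2Z^2)\big)_+\Big].$$

**Proposition 3 (Regret Decomposition).** *If $T\ge CD$, then*
$$\mathcal R_{\rm ETH}\le C\sqrt{DT}+\mathbb E\Big[\mathbf 1_{\mathcal E}\big(CDW\log T-Jg/2\big)\Big].$$
*Moreover, on $\mathcal E$, every $a\in\mathcal A_{\ell+1}$ has $\Delta_a\le4\varepsilon_\ell$.*

It remains to bound $W$ on $\mathcal E$. Let $(\ell,a)$ attain the maximum. If $\ell=1$, then $W\le16$. Otherwise $a$ and $h$ both lie in $\mathcal A_\ell$, so they are within $C\varepsilon_\ell$ of a tied pair. Step 4 did not stop after phase $\ell-1$, so this pair satisfies
$$cG\,p(u_H)\le\gamma_{HL}\le C\varepsilon_\ell T/J.$$
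Since $|\mu_a-\mu_h|\le G+C\varepsilon_\ell$,
$$W\le C\left(\frac{T}{J\,p(u_H)}\right)^2\le C\left(\frac{T}{J\,p(u_*)}\right)^2.\tag{4}$$

**Theorem 1.** *For correlated noise and every $B$,*
$$\mathfrak R_B(T)\le C\left(\sqrt{DT}+\min\left\{D^{1/3}T^{2/3},\ \frac{DT^2\log T}{p(u_*)^2B^2}\right\}\right).$$

*Proof.* If $T<CD$, any constant policy has regret at most $CT\le C\sqrt{DT}$. So assume $T\ge CD$.

First run one phase at accuracy $\varepsilon=(D/T)^{1/3}$ and commit to the estimated best action. This takes one revision. The first step of the proof of Proposition 3 bounds the regret by $C(D/\varepsilon^2+\varepsilon T+\sqrt{DT})\le CD^{1/3}T^{2/3}$.

The second entry of the minimum matters only when $B\ge D^{1/3}T^{2/3}$. In that case run ETH with $J=\lfloor B/(4k+4)\rfloor$. It makes at most $\log_2T+J\le B$ revisions. Proposition 3, (4) and $g\ge0$ give the bound. ∎

## 4. Lower Bound for Policies with a Revision Budget

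The key fact is that each revision extracts only a logarithmic amount from the noise.

**Proposition 4 (The Value of a Revision).** *Let $Y_t=Z_t$ for all $t$, or $Y_t=Z_t^2-1$ for all $t$. Let $\chi:\mathcal A\to[-1,1]$. Under any policy with at most $B$ revisions, $V=\sum_t\chi(A_t)Y_t$ satisfies*
$$|\mathbb EV|\le CB\log T,\qquad(\mathbb EV^2)^{1/2}\le C(\sqrt T+B\log T).$$

The next two results hold for all policies. They use the standard basis $\mathcal A=\{e_1,\dots,e_d\}$.

**Proposition 5.** *Let instance $j\in\{2,\dots,d\}$ be obtained from instance $0$ by lowering the variance of $e_j$ by $2\varepsilon$, with all instances admissible. Let $N=\#\{t:A_t\ne e_1\}$. There is $c_1\in(0,1]$ such that, for every integer $1\le n\le c_1d/(\varepsilon^2\log T)$, either $\Pr_0[N\ge n]\ge1/2$, or $\Pr_j[N<n]\ge1/4$ for some $j$.*

**Proposition 6.** $\mathfrak R_T(T)\ge c\sqrt{dT}$.

We now construct the hard instances. For a small constant $c_2$, let
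$$R=c_2\min\left\{\frac{d^{1/3}T^{2/3}}{\log^{1/3}T},\ \frac{dT^2}{B^2\log^3T}\right\}\le T.$$
By Proposition 6, we may assume $R\ge\sqrt{dT}$. Set
$$\varepsilon=\frac RT,\qquad n=\left\lfloor\frac{c_1d}{\varepsilon^2\log T}\right\rfloor,\qquad G^2=\frac{2R}{n}.$$
Then $1\le n\le T/2$ and $4\varepsilon\le G^2\le4R^3\log T/(c_1dT^2)$. The two entries in the definition of $R$ give, respectively,
$$G^2\le4c_2^3/c_1,\qquad GB\log T\le2\sqrt{c_2/c_1}\,R.\tag{5}$$

Instance $0$ has $\theta_*=Ge_1$ and $\phi_*=(\rho G-\varepsilon)e_1$. Instance $j$ is as in Proposition 5. All are admissible when $c_2$ is small. In instance $0$, every action other than $e_1$ has gap $\varepsilon$. In instance $j$, action $e_1$ has gap $\varepsilon$.

Write $S=\sum_t\sigma_{A_t}Z_t$ and $\bar\mu=G(T-N)/T$. Expanding the empirical variance gives
$$\xi_\pi=\sum_t\mathrm{MV}_{A_t}+\frac{G^2N(T-N)}T+\sum_t(2\mu_{A_t}-\rho)\sigma_{A_t}Z_t+\sum_t\sigma_{A_t}^2(Z_t^2-1)-2\bar\mu S-\frac{S^2}T .$$
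Each of the functions $(2\mu_a-\rho)\sigma_a$, $\sigma_a^2$ and $\sigma_a$ is within $CG$ of a constant. Apply Proposition 4 to the nonconstant parts. The two noise sums then have expectations of size at most $CGB\log T$, and $(\mathbb ES^2)^{1/2}\le C(\sqrt T+GB\log T)$. By (1) and $GB\log T\le T$,
$$\mathcal R_\pi\ge\mathbb E\left[\sum_t\Delta_{A_t}+\frac{G^2N(T-N)}T\right]-C\big(1+G\sqrt T+GB\log T\big).$$
By (5) and $R\ge\sqrt T$, the subtracted term is at most $R/16$ when $c_2$ is small and $T$ is large.

In instance $0$, the bracket is at least $G^2n/2=R$ if $n\le N\le T/2$, and at least $R/2$ if $N>T/2$. In instance $j$, it is at least $R/2$ if $N<n$. By Proposition 5, some instance has regret at least $R/8-R/16$. This proves the following.

**Theorem 2.** *For every $B$,*
$$\mathfrak R_B(T)\ge c\left(\sqrt{dT}+\min\left\{\frac{d^{1/3}T^{2/3}}{\log^{1/3}T},\ \frac{dT^2}{B^2\log^3T}\right\}\right).$$

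**Remark 1 (Batches and Switches).** Up to logarithms, $d^{1/3}T^{2/3}$ revisions are no better than one, and $d^{1/4}T^{3/4}$ are necessary and sufficient for regret $\sqrt{dT}$. The same holds for batches and for switches. Indeed, the policies in Theorem 1 run on a fixed grid of at most $B+1$ batches. The one-phase policy switches at most $2d$ times, and ETH at most $2d\log_2T+2J\le B$ times.

**Remark 2 (Independence Is the Only Exception).** For independent noise, the proof of Proposition 4 gives its conclusion with $B$ replaced by $0$. The argument above then yields $\tilde\Omega(d^{1/3}T^{2/3})$ for every policy, in agreement with Vakili and Zhao (2016). For every other noise in our class, the unrestricted exponent is $1/2$.

## 5. Application: Weakly Correlated AR(1) Noise

We now locate the transition between the two rates. For $\kappa>0$, define
$$s(\kappa)=\sup\left\{\frac{u_H^2}{\kappa}:\ \text{tied pairs with }u_H^2+\frac{u_L^2}2>\kappa\right\},\qquad \alpha(\kappa)=\min\left\{\frac23,\max\left\{\frac12,s(\kappa)\right\}\right\},$$
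where $\sup\emptyset=0$. Both functions are nonincreasing.

The formula reads as follows. Hedging from $H$ pays for any gap below $T^{-u_H^2/(2\kappa)}$, and testing down to that gap costs $T^{u_H^2/\kappa}$. If the test favors $L$, hedging from $L$ recovers only $T^{1-u_L^2/(2\kappa)}$. A pair is hard when this amount falls short of the cost.

**Theorem 3.** *Fix $d$ and $K$. Let the noise be AR(1) with coefficient $r=r_T$, where $r_T^2\log T\to\kappa\in(0,\infty)$. If $\alpha$ is continuous at $\kappa$, then*
$$\mathfrak R_T(T)=T^{\alpha(\kappa)+o(1)}.$$

Since $u_H\le u_L$, we have $\alpha(\kappa)=2/3$ for $\kappa<\frac32u_*^2$. Also $\alpha(\kappa)<2/3$ for $\kappa>\frac32u_*^2$, and $\alpha(\kappa)=1/2$ for $\kappa\ge2u_*^2$. This answers Question 2 with a sharp constant.

**Remark 3 (A Jump).** If $\rho=0$, then $u_H=u_L=G/(2\sigma_L)$. The exponent is $2/3$ for $\kappa<3\Gamma^2/(8\sigma_{\min}^2)$, and $1/2$ above this value.

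**Remark 4 (A Continuous Transition).** Let $\rho=1$, $\Gamma=9/16$ and $[\sigma_{\min},\sigma_{\max}]=[0.4,0.85]$. Every tied pair has $u_H\le\sqrt{G/\rho}\le3/4$. The pair with $\sigma_L=0.4$ and $\sigma_H=0.85$ has $G=9/16$, $\beta_H=0$ and $\beta_L=0.9$, so $u_H=3/4$ and $u_L=\infty$. Hence $s(\kappa)=9/(16\kappa)$, and every exponent in $[1/2,2/3]$ occurs.

**Remark 5 (Dependence on the Correlation).** The factor $p(u_*)^{-2}$ in Theorem 1 is exponential in $1/r^2$. Theorem 3 shows that it cannot be replaced by $e^{o(1/r^2)}$.

## 6. Conclusion

Under correlated noise, the exponent $2/3$ remains optimal if the learner revises its plan fewer than about $T^{2/3}$ times, or if the correlation is below an explicit multiple of $1/\sqrt{\log T}$. Beyond these limits the exponent falls, down to $1/2$ and no further.

Theorems 1 and 2 differ by logarithmic factors, including a factor of $\log K$, and our algorithm knows the law of the noise. We have also kept the single-action benchmark of JXZ. Under correlation, an oracle that hedges is stronger than this benchmark, and regret against that oracle is a separate question.

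## References

- Abélès B, Clerico E, Flynn H, Neu G (2025). Linear bandits with non-i.i.d. noise. arXiv:2505.20017.
- Altschuler J, Talwar K (2018). Online learning over a finite action set with limited switching. arXiv:1803.01548.
- Bacchiocchi F, et al. (2022). Autoregressive bandits. arXiv:2212.06251.
- Bhaskara A, Mahabadi S, Vakilian A (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.
- Chen Q, Golrezaei N, Bouneffouf D (2022). Non-stationary bandits with auto-regressive temporal dependency. arXiv:2210.16386.
- Gebelein H (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM* 21.
- Grünewälder S, Khaleghi A (2019). Approximations of the restless bandit problem. *JMLR* 20.
- Hazan E, Karnin Z (2016). Volumetric spanners: an efficient exploration basis for learning. *JMLR* 17.
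- Ji J, Xu R, Zhu R (2022). Risk-aware linear bandits: theory and applications in smart order routing. arXiv:2208.02389.
- Lattimore T, Szepesvári C (2020). *Bandit Algorithms*. Cambridge University Press.
- Madan V, Singh M, Tantipongpipat U, Xie W (2019). Combinatorial algorithms for optimal design. *COLT*.
- Perchet V, Rigollet P, Chassang S, Snowberg E (2016). Batched bandit problems. *Ann. Statist.* 44.
- Rudelson M, Vershynin R (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- Sani A, Lazaric A, Munos R (2012). Risk-aversion in multi-armed bandits. *NeurIPS*.
- Simchi-Levi D, Xu Y (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.
- Trella AL, et al. (2024). Non-stationary latent auto-regressive bandits. arXiv:2402.03110.
- Vakili S, Zhao Q (2016). Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257.

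# Online Companion

## A. Omitted Proofs

We use three standard facts.

- **Hanson–Wright** (Rudelson and Vershynin 2013). Let $Y$ be a centered Gaussian vector whose covariance has operator norm at most $C$. For a fixed matrix $M$, with probability at least $1-2e^{-x}$,
$$|Y^\top MY-\mathbb EY^\top MY|\le C(\|M\|_F\sqrt x+\|M\|_{\rm op}x).$$
- **Gebelein (1941).** If $Y,Y'$ are jointly Gaussian and standard, and $\varphi(Y)$ is square integrable, then $|\operatorname{Cov}(\varphi(Y),\varphi(Y'))|\le|\mathbb EYY'|\operatorname{Var}\varphi(Y)$.
- **Change of measure.** For two laws $P,P'$ and a statistic $V$,
$$|\mathbb E_PV-\mathbb E_{P'}V|^2\le2\,\mathrm{KL}(P,P')\,(\mathbb E_PV^2+\mathbb E_{P'}V^2).\tag{6}$$
This follows from Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P,P')$.

### A.1 Proof of Proposition 1

Step 1 asks for a volumetric spanner (Hazan and Karnin 2016). We recall the swap argument of Madan et al. (2019) and Bhaskara et al. (2023). Work in the span of $\mathcal A_\ell$, of dimension $d'\le d$. Choose the $b_i$, with repetition allowed, to maximize the determinant of $V=\sum_ib_ib_i^\top$. Put $w_i=b_i^\top V^{-1}a$ and $q=a^\top V^{-1}a=\|w\|_2^2$, so that $a=\sum_iw_ib_i$. Replacing $b_i$ by $a$ multiplies the determinant by
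$$(1+q)(1-b_i^\top V^{-1}b_i)+w_i^2\le1.$$
Summing over $i$ gives $(1+q)(2d-d')+q\le2d$, hence $q\le1$.

Phase $\ell$ starts after a deterministic time $\tau$. Define $Z'$ by replacing $(\zeta_s)_{s\le\tau}$ with independent copies. Then $Z'$ has the law of the noise process and is independent of $\mathcal G_\tau$.

Before clipping, the errors in $\hat\mu_a$ and $\hat\sigma_a^2$ are a linear form and a shifted quadratic form in the noise, with $\mathcal G_\tau$-measurable coefficients. Under $Z'$, both have conditional mean zero, by the normalization in Step 2. That normalization is at least $1/2$ for large $C_0$. Since $\|w\|_2\le1$, the coefficient vector and matrix have Euclidean and Frobenius norms at most $C/\sqrt{n_\ell}$. The entries of the vector, and the absolute row sums of the symmetric matrix, are at most $C/n_\ell$.

By Gaussian tails and Hanson–Wright, both errors under $Z'$ are at most $C(\sqrt{\Lambda/n_\ell}+\Lambda/n_\ell)$, except with probability $(KT)^{-5}$.

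The difference $Z_t-Z'_t$ is Gaussian with standard deviation at most $C\lambda^{t-\tau}$. So, except with probability $(KT)^{-5}$, both $\sum_{\tau<t\le T}|Z_t-Z_t'|$ and $\max_{t\le T}(|Z_t|+|Z_t'|)$ are at most $C\sqrt\Lambda$. Passing from $Z'$ to the true noise then changes each error by at most $C\Lambda/n_\ell$. A large $C_0$ and a union bound over actions and phases finish the proof. ∎

### A.2 Proof of Proposition 2

(a) If $\rho=0$, then $u_H=u_L=G/(2\sigma_L)$. If $\rho>0$, then
$$u_H=\frac{\sqrt{\beta_H^2+4\rho G}-|\beta_H|}{2\rho}\le\sqrt{G/\rho}.$$
This gives continuity and the bound. A finite limit of roots is a root of the limiting polynomial, so $u_L$ is lower semicontinuous.

To compare the roots, assume $G>0$ and $u_L<\infty$. Then
$$u_H=\frac{2G}{|\beta_H|+\sqrt{\beta_H^2+4\rho G}},\qquad u_L=\frac{2G}{|\beta_L|+\sqrt{\beta_L^2-4\rho G}}.$$
A direct calculation gives
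$$\beta_L^2-\beta_H^2=4\rho G-4\rho^2\,\frac{\sigma_H-\sigma_L}{\sigma_H+\sigma_L}\le4\rho G.$$
Thus $|\beta_L|\le\sqrt{\beta_H^2+4\rho G}$ and $\sqrt{\beta_L^2-4\rho G}\le|\beta_H|$, so $u_H\le u_L$.

(b) We may assume $G>0$. For $(H,L)$, take $u$ with $\beta_Hu\ge0$ and $|u|-u_H\in[2|r|,3|r|]$. The first bracket in (3) is then at most $-2|\beta_H||r|-3\rho r^2$.

For $(L,H)$, take $u$ with $\beta_Lu\le0$ and $x=|u|-u_L\in[|r|/4,|r|/2]$. The second bracket equals $-x\sqrt{\beta_L^2-4\rho G}+\rho(x^2-r^2)$.

Both are at most $-cr^2$, because either $\rho>0$ or $\beta_H=\beta_L\ge2\sigma_{\min}$. Each interval has length at least $|r|/4$ and lies within $u_a+3|r|$ of the origin. Bounding the Gaussian density on it gives the probability estimate.

(c) Name the actions so that $G\ge0$. Move $\sigma_H^2$ to the nearest point of $[\sigma_L^2,\sigma_L^2+\rho G]$. This changes it by at most $\varepsilon$ and preserves admissibility. If $\rho>0$, then lower $\mu_H$ until $G=(\sigma_H^2-\sigma_L^2)/\rho$. This changes it by at most $\varepsilon/\rho$. ∎

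### A.3 Proof of Proposition 3

By (1), $\mathcal R_{\rm ETH}\le C+\mathbb E\sum_t(f_{\mu_h}(X_t)-\mathrm{MV}_*)$. Each summand is bounded in absolute value by $C(1+Z_t^2)$. By Cauchy–Schwarz, events of probability $O(T^{-2})$ therefore contribute $O(1)$.

**Without hedging.** First suppose that $h$ is also played in the hedging rounds. By Gaussian tails and Hanson–Wright, with probability at least $1-T^{-2}$, every interval of rounds $I$ satisfies
$$\Big|\sum_{t\in I}Z_t\Big|+\Big|\sum_{t\in I}(Z_t^2-1)\Big|\le C\big(\sqrt{|I|\Lambda}+\Lambda\big).$$
The action is constant on each block. So the last two terms of (2) contribute at most
$$C\sum_\ell D/\varepsilon_\ell+C\sqrt{T\Lambda}\le C\sqrt{DT},$$
where we used $D/\varepsilon_\ell^2\le T$ for executed phases. What remains is $\sum_t[\Delta_{A_t}+(\mu_{A_t}-\mu_h)^2]$.

On $\mathcal E$, Step 3 never removes $a_*$, so survivors of phase $\ell$ have gaps at most $4\varepsilon_\ell$. Phase $\ell$ thus contributes at most $2dn_\ell(C\varepsilon_\ell+W\varepsilon_\ell^2)$. There are at most $\log_2T$ phases. The total is at most
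$$C\sqrt{DT}+CDW\log T+T\Delta_h.\tag{7}$$

**The effect of hedging.** Fix a hedging round $t$ and put $u=rZ_{t-k}$. On $\mathcal E$, we have $\delta_h\le\delta_a$ for all $a$, and $|\hat u-u|\le C\delta_h(1+|u|)$. By clipping, $1+\hat u^2$ and $1+u^2$ are comparable. For large $C_1$, and then large $C_3$,
$$Q_{ha}(u)\le U_a\le Q_{ha}(u)+C_3\delta_a(1+u^2).$$
Since $U_h=0$, it follows for every $a$ that
$$Q_{hA_t}(u)\le-\big(-Q_{ha}(u)-C_3\delta_a(1+u^2)\big)_+.$$
If $(Z_{t-k},Z_t)$ were independent of $\mathcal G_{\lfloor T/2\rfloor}$, hedging in round $t$ would therefore lower the conditional expectation of $f_{\mu_h}(X_t)$ by at least $g$ on $\mathcal E$.

Conditioning on $\mathcal G_{\lfloor T/2\rfloor}$ changes the nondegenerate covariance of this Gaussian pair by $O(\lambda^{T/2})$, because $t-k>3T/4$. Their mutual information is thus $O(\lambda^{T/2})$. By (6), assuming independence costs $O(T\lambda^{T/4})=O(1)$ over all hedging rounds. Hence we may subtract $Jg$ from (7).

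**Paying for the gap of $h$.** Let $\ell$ be the last phase. If the first test in Step 4 stopped the algorithm, then
$$g\ge C_2\varepsilon_\ell T/J-C\varepsilon_\ell\ge8\varepsilon_\ell T/J$$
for large $C_2$, so $T\Delta_h\le Jg/2$. Otherwise $\varepsilon_\ell\le C\sqrt{D/T}$, so $T\Delta_h\le C\sqrt{DT}$. In both cases the claim follows. ∎

### A.4 Proof of Proposition 4

For $s\ge t$, let $Y_{s|t}=\mathbb E[Y_s\mid\mathcal G_t]$. The forecast $Z_{s|t}$ is Gaussian with standard deviation at most $C\lambda^{s-t}$. The forecast of $Z_s^2-1$ is $Z_{s|t}^2-\mathbb EZ_{s|t}^2$. In both cases,
$$\|Y_{s|t}\|_{L^q}\le Cq\lambda^{s-t}\qquad(q\ge2).\tag{8}$$
Define the value of the current plan by
$$V_t=\sum_{s\le t}\chi(A_s)Y_s+\sum_{t<s\le T}\chi(P_s^t)Y_{s|t}.$$
Then $V_T=V$. The initial plan is independent of the noise, so $\mathbb EV_0=0$, and (8) gives $\|V_0\|_{L^2}\le C$. Moreover,
$$V_t-V_{t-1}=\sum_{s\ge t}\chi(P_s^{t-1})(Y_{s|t}-Y_{s|t-1})+\sum_{s>t}\big(\chi(P_s^t)-\chi(P_s^{t-1})\big)Y_{s|t}.$$
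The first sum is a martingale difference with $L^2$ norm at most $C$. The second vanishes unless the policy revises at time $t$. It is always bounded by $2M$, where $M=\max_{t\le T}\sum_{s>t}|Y_{s|t}|$. By (8) with $q=\log T$,
$$\|M\|_{L^2}\le CqT^{1/q}\le C\log T.$$
So $V$ is a centered variable of $L^2$ norm at most $C\sqrt T$, plus a term bounded by $2BM$. For independent noise, $M=0$. ∎

### A.5 Proofs of Propositions 5 and 6

**Lemma 1.** *Let instance $j$ be obtained from instance $0$ by lowering the variance of $e_j$ by $\delta$, with both admissible. For a stopping time $\tau\le T$, the laws of the history up to $\tau$ satisfy*
$$\mathrm{KL}(P_0^\tau,P_j^\tau)\le C\delta^2\,\mathbb E_0\sum_{t\le\tau}\mathbf 1[A_t=e_j]Z_t^2.$$

*Proof.* Let $M$ be the lower triangular matrix with positive diagonal that maps $(Z_1,\dots,Z_T)$ to independent standard Gaussians. Then $\|M\|_{\rm op}\le C$. Let $z^i_t$ be $X_t$ standardized with the parameters of instance $i$, and let $w^i=Mz^i$. We have $z^j=z^0+\nu y$, where $y_t=\mathbf 1[A_t=e_j]z_t^0$ and $0\le\nu\le C\delta$.

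Thus $w_t^j=(1+\nu_t)w_t^0+b_t$, where $\nu_t=\nu\mathbf 1[A_t=e_j]$ and $b_t$ are determined by the past and the seed. The conditional divergence in round $t$ is
$$\nu_t-\log(1+\nu_t)+\tfrac12(\nu_t^2+b_t^2)\le\nu_t^2+b_t^2=\mathbb E_0\big[\nu^2(My)_t^2\mid\text{past}\big].$$
Sum over $t\le\tau$ by the chain rule. Triangularity gives $\sum_{t\le\tau}(My)_t^2\le C\sum_{t\le\tau}y_t^2$. ∎

**Proof of Proposition 5.** Let $\tau$ be the time of the $n$th play outside $e_1$, or $T$ if there is none. By Lemma 1,
$$\sum_{j\ge2}\mathrm{KL}(P_0^\tau,P_j^\tau)\le C\varepsilon^2n\,\mathbb E\max_{t\le T}Z_t^2\le Cc_1d.$$
For small $c_1$, one of these divergences is at most $1/8$. By Pinsker's inequality, the corresponding total variation distance is at most $1/4$. The event $\{N<n\}$ is determined by the history up to $\tau$, which proves the claim. ∎

**Proof of Proposition 6.** Take $\theta_*=0$ and $\varepsilon=c'\sqrt{d/T}$ with $c'$ small. Instance $0$ has $\phi_*=0$, and instance $j\in\{1,\dots,d\}$ has $\phi_*=-\varepsilon e_j$. Let
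$$V_j=\sum_t\mathbf 1[A_t\ne e_j]\left(Z_t^2-\frac{\rho Z_t}{\sqrt\omega+\sqrt{\omega-\varepsilon}}\right).$$
In instance $j$, compare $X_t^2-\rho X_t$ with its value under action $e_j$. By (1),
$$\mathcal R_\pi\ge\varepsilon\,\mathbb E_jV_j-\mathbb E_j[T\bar X^2]\ge\varepsilon\,\mathbb E_jV_j-C(1+\varepsilon^2T).$$
When $A_t\ne e_j$, we have $Z_t=X_t/\sqrt\omega$ in both instances $0$ and $j$. So $V_j$ is the same statistic of the history in both, and its second moment is at most $CT^2$.

Now $\sum_j\mathbb E_0V_j=(d-1)T$, and Lemma 1 gives $\sum_j\mathrm{KL}(P_0,P_j)\le C\varepsilon^2T$. By (6) and Jensen's inequality,
$$\frac1d\sum_j\mathbb E_jV_j\ge\frac T2-Cc'T\ge\frac T4.$$
For small $c'$ and large $T$, some instance therefore has regret at least $\varepsilon T/8$. ∎

### A.6 Proof of Theorem 3

Here $k=1$. Uniformly for bounded $u$, we have $p(u)=T^{-u^2/(2\kappa)+o(1)}$.

**Upper bound.** If $\alpha(\kappa)=2/3$, use Theorem 1. Otherwise fix $x\in(\alpha(\kappa),2/3)$. By continuity, choose $\kappa'<\kappa$ with $\alpha(\kappa')<x$. Then every tied pair satisfies
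$$u_H^2/\kappa\le\alpha(\kappa')\qquad\text{or}\qquad u_H^2+u_L^2/2\le\kappa'.\tag{9}$$
Run ETH with $J=\lfloor T/8\rfloor$. By Proposition 3, it suffices to show that, on $\mathcal E$ and for large $T$, the inequality $W>T^x$ implies $Jg/2\ge CDW\log T$.

Suppose $W>T^x$, and take $(\ell,a)$ and the tied pair from the derivation of (4). Then $\varepsilon_\ell\le2T^{-x/2}$ and
$$T^x<W\le T^{u_H^2/\kappa+o(1)}.$$
So the second alternative in (9) holds, and $u_L$ is bounded. Also $u_H$ is bounded away from zero, and hence so is $G$, by Proposition 2(a).

Apply Proposition 2(b) in the direction that corresponds to $(h,a)$. Since $\delta_a\le\varepsilon_\ell=o(Gr^2)$, the approximation and estimation errors are negligible on the interval $I$. As $p(u_H)\ge p(u_L)$, we obtain $g\ge cG\,p(u_L)$ in either direction. Therefore
$$Jg\ge T^{1-u_L^2/(2\kappa)-o(1)}\ge T^{u_H^2/\kappa+(1-\kappa'/\kappa)-o(1)},$$
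which exceeds $2CDW\log T$ for large $T$. All these estimates are uniform over instances, so $\mathfrak R_T(T)\le T^{x+o(1)}$.

**Lower bound.** If $\alpha(\kappa)=1/2$, use Proposition 6. Otherwise fix $x\in(1/2,\alpha(\kappa))$. There is a tied pair with $u_H^2/\kappa>x$ and $u_H^2+u_L^2/2>\kappa$. Move $(G,\sigma_H^2,\sigma_L^2)$ slightly toward $(0,\omega,\omega)$. The pair stays tied, its variances become interior, and both inequalities persist by Proposition 2(a). Constants may now depend on this pair.

Choose $y$ slightly below $\min\{u_H^2/(2\kappa),1/3\}$. Using $u_L\ge u_H$, we can ensure $2y>x$ and $2y+u_L^2/(2\kappa)>1$. Then choose finite positive $v_H<u_H$ and $v_L<u_L$ with
$$v_H^2/(2\kappa)>y,\qquad v_L^2/(2\kappa)>1-2y.$$
Put $\varepsilon=T^{-y}$ and $n=\lfloor c_1/(\varepsilon^2\log T)\rfloor$. Then $\sqrt T=o(n)$ and $n=o(\varepsilon T)$.

Use the two actions $L=e_1$ and $H=e_2$, with means $-G/2$ and $G/2$. Instance $0$ adds $\varepsilon$ to $\sigma_H^2$, and instance $2$ subtracts $\varepsilon$ from it. Let $N$ count the plays of $H$.

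Put $z_t=rZ_{t-1}$ and $m=\bar X$, so that $\mathbb Em^2\le C$. Call a random variable *negligible* if its $L^1$ norm is $O(\sqrt T)$. We use three observations.

1. The difference $\xi_\pi-\sum_tF_m(A_t,z_t)$ is negligible. By (2), it equals $M_1+mM_2$ for martingale sums $M_1,M_2$ of $L^2$ norm $O(\sqrt T)$.
2. If $\operatorname{Var}\varphi(z_t)=O(1)$, then $\sum_t\varphi(z_t)$ has standard deviation $O(\sqrt T)$, by Gebelein's inequality.
3. Consequently, for each fixed action $a$, we have $\sum_tF_m(a,z_t)\ge T\,\mathrm{MV}_a$ up to a negligible term.

Let $\{a,b\}=\{H,L\}$. At $r=\varepsilon=0$, formula (3) shows that $Q_{ab}$ is positive on $[-v_a,v_a]$. By continuity, there are $\eta,c_3>0$ such that, for large $T$ and $|m-\mu_a|<\eta$,
$$F_m(b,u)-F_m(a,u)\ge c_3-C(1+u^2)\mathbf 1[|u|>v_a]\qquad\text{for all }u.$$
Summed over $u=z_1,\dots,z_T$, the subtracted term has expectation at most $T^{1-v_a^2/(2\kappa)+o(1)}$. This is $o(\varepsilon T)$ for $a=H$, and $o(n)$ for $a=L$.

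If instead $m$ is at distance at least $\eta$ from both means, then both actions satisfy
$$F_m(a,u)\ge\mathrm{MV}_*+\eta^2/2-C(|u|+u^2+r^2).$$
Here the subtracted terms have expected sum $o(T)$.

Combining these estimates, up to negligible terms,
$$\xi_\pi-T\,\mathrm{MV}_*\ge\begin{cases}T\Delta_H+c_3(T-N)-o(\varepsilon T)&\text{if }|m-\mu_H|<\eta,\\ T\Delta_L+c_3N-o(n)&\text{if }|m-\mu_L|<\eta,\\ \eta^2T/4&\text{otherwise,}\end{cases}$$
where the $o(\cdot)$ terms are deterministic and do not depend on the policy.

In instance $0$, we have $\Delta_H=\varepsilon$, so every case is at least $c_3n\mathbf 1[N\ge n]-o(n)$. In instance $2$, we have $\Delta_L=\varepsilon$, so every case is at least $\varepsilon T\,\mathbf 1[N<n]-o(\varepsilon T)$. By (1) and Proposition 5 with two actions, one of these instances has regret at least $cn\ge T^x$ for large $T$. Letting $x\uparrow\alpha(\kappa)$ completes the proof. ∎
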